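# Tracking Nondeterministic Automata in Stable Linear RNNs Through Matchings and Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear Recurrent Neural Networks (LRNNs) built from generalized Householder matrices with eigenvalues in $[-1,1]$ recognize every regular language in finite precision. However, the construction of Grazzi et al. (2025) takes up to $2^n$ layers for a deterministic automaton with $n$ states. A nondeterministic automaton or a regular expression must first be determinized, which costs a second exponential. Later constructions also determinize, or else give up both stability and finite precision. We remove both exponentials. We prove that DeltaNet, with one Householder factor per head and no forget gate, tracks the active states of any $n$-state *nondeterministic* automaton with $O(n)$ layers and polynomially many parameters, feed-forward networks included. The computation is exact at every sequence length and uses only the numbers $0,\pm\frac12,\pm1,\pm2$. Among stable finite precision LRNNs, this depth is optimal up to a constant factor.

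## 1 Introduction

Linear RNNs process a sequence in linear time and can be trained in parallel along it. Their ability to track state depends on the structure of their state-transition matrices. DeltaNet (Schlag et al., 2021; Yang et al., 2024) uses generalized Householder (GH) matrices $I-\beta kk^\top$. For unit $k$ and $\beta\in[0,2]$ these have norm at most one, so the recurrence is stable.

Grazzi et al. (2025, Theorem 4) showed that products of such matrices suffice for all regular languages. Their bound on the depth is exponential in the number of states of a deterministic automaton, and they conjectured that a linear bound holds. Yet regular languages are often specified by patterns, which give small nondeterministic automata (NFAs) and exponentially larger deterministic ones. For these, even the conjectured bound would give exponentially many layers.

Nondeterminism is hard for a linear recurrence because runs merge. A state is active when *some* predecessor is active. A non-linear RNN computes this with a threshold. A linear recurrence can count the runs instead, but the counts are unbounded. We show that a stack of stable layers can follow all runs without counting them and without determinizing.

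Our *contributions* are the following.

1. We prove that DeltaNet with eigenvalues in $[-1,1]$ tracks every $n$-state NFA with $O(n)$ layers and polynomial size, over one fixed set of seven numbers (Theorem 1). The same holds for regular expressions of length $n$ (Corollary 1).
2. We give a cascade of linear depth and polynomial size that decides whether a product of Boolean matrices is zero, although its layers only permute and overwrite bits (Proposition 3). It takes the place of the Krohn–Rhodes theorem in the proof.

## 2 Related Work

**Linear RNNs.** DeltaProduct (Siems et al., 2025) applies several GH factors per token. RWKV-7 (Peng et al., 2025) and Complex KDA (Siems et al., 2026) use other diagonal-plus-rank-one matrices. Petty et al. (2026) and Rochau (2027) relate such design choices to the monoids and groups that can be tracked.

**Expressivity Results.** Siems et al. (2025, Theorem 2) recognize every regular language with one GH factor and a forget gate. Their depth is governed by a Krohn–Rhodes decomposition, and their feed-forward networks contain exponentially large lookup tables. If matrices of norm greater than one are allowed, four layers suffice (Peng et al., 2025), and so do three (Siems et al., 2026). These constructions start from a deterministic automaton. Merrill et al. (2026, Theorem 11) simulate weighted automata with four DeltaNet layers. This covers NFAs by counting runs, but $\beta$ is unrestricted and the precision grows with the input. We know of no earlier finite precision LRNN of polynomial size for NFAs, stable or not.

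*Table 1: Guarantees for an NFA with $n$ states. The first three rows determinize it.*

| Construction | Stable | Finite precision | Layers | Size |
|---|---|---|---|---|
| Grazzi et al. (2025) | yes | yes | up to $2^{2^n}$ | exponential or more |
| Siems et al. (2025) | yes | yes | finite | exponential or more |
| Peng et al. (2025); Siems et al. (2026) | no | yes | 4; 3 | exponential or more |
| Merrill et al. (2026) | no | no | 4 | uses lookup tables |
| **Theorem 1** | yes | seven values | $O(n)$ | $n^{O(1)}$ |

**Cascade Decompositions.** For deterministic automata, classical refinements of the theorem of Krohn and Rhodes (1965) already use linearly many levels (Zeiger, 1967; Eilenberg, 1976). For relations, the closest result is that of Rhodes (1974): the monoid of $n\times n$ Boolean matrices has group complexity $n-1$. That measure counts only group factors, so it bounds neither the full depth nor the size of a cascade. We borrow two tools. One is the alternating-path proof of the theorems of König and Hall. The other is the idea of spreading the update of a block of tokens over the next block, from Peng et al. (2025) and Siems et al. (2025).

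## 3 Background

### 3.1 Linear Recurrent Neural Networks

As in Grazzi et al. (2025), a layer maps inputs $x_t$ to outputs $\hat y_t$, which are the inputs of the next layer, by

$$H_t=A(x_t)H_{t-1}+B(x_t),\qquad \hat y_t=\mathrm{dec}(H_t,x_t).\tag{1}$$

The initial state $H_0$ is a parameter. An LRNN is *stable* if $\|A(x)\|\le1$ in spectral norm for every layer and input. It has *finite precision* if, with (1) evaluated exactly, it reaches only finitely many states over all input words. This is the sense used in the positive results of Grazzi et al.

A *DeltaNet* $[-1,1]$ layer runs several heads in parallel. We need only vector states, for which a head computes

$$h_t=h_{t-1}+\beta_tk_t\,(v_t-k_t^\top h_{t-1}),\qquad \|k_t\|=1,\quad \beta_t\in[0,2].\tag{2}$$

The matrix $A$ of the whole layer is thus a product of GH matrices, one per head. The maps $x_t\mapsto(\beta_t,k_t,v_t)$ and $\mathrm{dec}$ are ReLU networks. The *size* of the model is its total number of state entries, neurons and connections, excluding the embedding table. The decoder sees the whole state. To read heads only through queries, one can replicate each head once per coordinate.

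### 3.2 Formal Language Theory

**Nondeterministic Automata.** An NFA has an alphabet $\Sigma$, states $Q=\{1,\dots,n\}$, initial states $Q_0\subseteq Q$, a set of accepting states, and a Boolean matrix $M_w$ for each letter $w$. We have $M_w(p,q)=1$ when $w$ can lead from $p$ to $q$. The *active states* after $w_1\dots w_t$ are given by the row vector $\mathbf 1_{Q_0}M_{w_1}\cdots M_{w_t}$, where products use AND and OR. A word is accepted if some accepting state is active.

**State-Tracking.** An LRNN *tracks* an NFA if it outputs this vector at every position of every word. For a deterministic automaton, the vector is the one-hot encoding of the current state.

## 4 Theoretical Analysis

### 4.1 Limitations of Stable LRNNs

To calibrate the main theorem, we first record that a constant number of layers cannot suffice.

**Proposition 1.** *For every $n\ge2$ there is a language accepted by an $n$-state automaton such that every stable finite precision LRNN recognizing it has at least $n-1$ layers.*

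The short proof in Appendix A adapts the classical induction behind the group complexity of the full transformation monoid (see Rhodes and Steinberg, 2009).

### 4.2 Permuting and Overwriting with the Delta Rule

A *register layer* stores a vector of bits. An *update* permutes its coordinates and then overwrites some of them with prescribed bits. A *register cascade* is a stack of such layers with chosen initial contents. At each step, a Boolean circuit computes the update of layer $i$ from the current input and the previous contents of layers $1,\dots,i-1$. An output circuit then reads all the new contents. The *depth* is the number of layers, and the *size* is the number of input bits, stored bits and gates.

The update of a layer never depends on its own contents. This makes it realizable by a linear recurrence. Let $\mathbb D=\{0,\pm\frac12,\pm1,\pm2\}$.

**Proposition 2.** *A register cascade of depth $\ell$ and size $S$ is simulated by a DeltaNet $[-1,1]$ with $2\ell+O(\log S)$ layers and size $S^{O(1)}$. All parameters and intermediate values lie in $\mathbb D$. The initial contents of the cascade affect only the initial hidden states.*

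The proof in Appendix B uses reflections to exchange bits and projections to overwrite them.

### 4.3 Expressivity of DeltaNet on Nondeterministic Automata

Call an $n\times n$ Boolean matrix *almost matched* if it has $n-1$ ones in distinct rows and columns. Our main technical result is the following.

**Proposition 3 (Zero products).** *For every $n$ there is a register cascade of depth $O(n)$ and size $n^{O(1)}$ that reads almost matched $n\times n$ matrices $M_1,M_2,\dots$ and reports at each time $t$ whether $M_1\cdots M_t=0$.*

The proof in Appendix C views the input as a layered graph of width $n$. Whenever a step has no perfect matching, Hall's condition yields $n-1$ vertices that every path across the step must meet. Keeping only these cuts gives a graph of width $n-1$, and we repeat. The product is zero exactly when an empty cut appears.

The expensive part is computing the edges of the narrower graph. Between two cuts, the matchings form at most $n$ tracks, and a path may change track about $n$ times. Spending a layer on each change would give depth $O(n^2)$ in total. We show that the next cuts can be located *before* all edges are known: a missing edge matters only for separations that are much larger than the ones sought. The $n$ narrowing stages can therefore overlap, each running a constant number of layers behind the previous one.

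**Theorem 1.** *Every NFA with $n$ states is tracked by a DeltaNet $[-1,1]$ with $O(n)$ layers and size $n^{O(1)}$. Each head applies one GH matrix per token, with $\beta\in\{0,1,2\}$. All parameters and intermediate values lie in $\mathbb D$. A letter $w$ is embedded as the $n^2$ entries of $M_w$, the initial hidden states depend only on $n$ and $Q_0$, and all other parameters depend only on $n$.*

The proof in Appendix D expands each letter into almost matched matrices and applies Propositions 2 and 3. A regular expression with $n$ occurrences of letters has an equivalent NFA with $n+1$ states (Glushkov, 1961), so we also obtain the following.

**Corollary 1.** *The language of a regular expression of length $n$ is recognized by a finite precision DeltaNet $[-1,1]$ with $O(n)$ layers and size $n^{O(1)}$.*

**Discussion.** By Proposition 1 and Theorem 1, the worst-case depth for $n$-state NFAs is $\Theta(n)$, whether the size is polynomial or unlimited. Nondeterminism therefore changes the worst-case depth by at most a constant factor. The linear bound conjectured by Grazzi et al. holds for an exponentially more succinct description of the language. Moreover, the datatype does not depend on the automaton. Standard floating-point formats contain $\mathbb D$, so evaluating (2) token by token never rounds.

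## 5 Conclusion

We showed that the stable delta rule tracks nondeterministic automata with polynomial size and with depth of optimal order. It needs no forget gate, no lookup table of exponential size and no growth in precision.

**Limitations and Future work.** Our results concern representation, and we report no experiments. The polynomial has a large degree, and a single layer has more than $n$ state entries. The feed-forward networks may have polynomial depth; as in (1), only recurrent layers are counted. Like earlier constructions, ours uses the endpoints of the range of $\beta$. We have not determined the best constant in the depth or the smallest possible size.

# Supplementary Material

Appendices A, B and C prove Propositions 1, 2 and 3. Appendix D proves Theorem 1. Throughout, we use the standard fact that polynomial-time algorithms have Boolean circuits of polynomial size.

## A Limitations of Stable LRNNs – Proof

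Let $\mathcal T_n$ be the deterministic automaton on $\{1,\dots,n\}$ whose letters are all self-maps of this set, with $1$ as its initial and only accepting state.

Call a layered system a *stack* if it reaches finitely many joint states and each layer is updated by a non-expansive affine map of a Euclidean space, determined by the letter and the previous states of the lower layers. A stable finite precision LRNN is a stack, using the Frobenius norm on states. If it recognizes the language of $\mathcal T_n$, its joint state determines the state of $\mathcal T_n$, because one more letter distinguishes any two states.

We show by induction that a stack with this property has at least $n-1$ layers. It has at least one, which settles $n=2$. Let $n\ge3$.

Restrict the first layer to the affine hull of its reachable states, and choose an origin there. Words induce a finite monoid of affine maps on this hull, so every word has a power that induces an idempotent. A non-expansive idempotent affine map has the form $x\mapsto Px+b$, where $P$ is an orthogonal projection and $Pb=0$.

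For $i\ne j$, take the letter that sends $i$ to $j$ and fixes all other states. Let $e_{ij}$ be a power of it that induces an idempotent $x\mapsto P_{ij}x+b_{ij}$. Let $\mathcal E$ be the set of concatenations of the words $e_{ij}$. For distinct $i,j<n$, the word $e_{in}e_{ji}e_{nj}$ acts on $\{1,\dots,n-1\}$ as the transposition of $i$ and $j$. Transpositions and the maps $e_{ij}$ with $i,j<n$ generate all self-maps of $\{1,\dots,n-1\}$, so words in $\mathcal E$ realize all of them.

Concatenate the squares of all these transposition words. Let $z$ be a power of the result that induces an idempotent $x\mapsto Px+b$. The word $z$ fixes $1,\dots,n-1$, and $P$ is a product in which every $P_{ij}$ occurs. A vector in the range of $P$ keeps its norm through each factor, so each factor fixes it. Hence $P_{ij}P=P$. Transposing gives $PP_{ij}=P$, and then $Pb_{ij}=PP_{ij}b_{ij}=0$. Thus $yz$ and $z$ induce the same map on the first layer for every $y\in\mathcal E$.

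Start from the state reached after $z$, and use as letters one word $yz$ for each self-map of $\{1,\dots,n-1\}$. The first layer is in the same state after every such letter. The other layers therefore form a stack that determines the state of $\mathcal T_{n-1}$, and there are at least $n-2$ of them. ∎

## B Register Cascades – Proof

**Circuits.** On bits, $x\wedge y=\mathrm{ReLU}(x+y-1)$, $\neg x=\mathrm{ReLU}(1-x)$ and $x=\mathrm{ReLU}(x)$. So circuits become ReLU networks of polynomial size with all values in $\mathbb D$. An output in $\mathbb D$ is obtained linearly from its one-hot encoding. Each decoder passes its input on, together with what it computes.

**Moves.** A head storing bits is unchanged when $\beta=0$. By (2), it can also make three moves.

- *Write.* With $\beta=1$, $k=e_i$ and $v\in\{0,1\}$, coordinate $i$ becomes $v$.
- *Toggle.* In dimension one, $\beta=2$, $k=1$ and $v=\frac12$ give $h\mapsto1-h$.
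- *Swap.* Suppose one bit is stored in both coordinates $i,i'$ and another in both $j,j'$. Then $\beta=2$, $v=0$ and the unit key $k=\frac12(e_i+e_{i'}-e_j-e_{j'})$ exchange the two bits.

In each move, all products and partial sums in (2) lie in $\mathbb D$.

**Clock.** Let $b$ be the least power of two with $b\ge3S$. The first $\log_2(2b)$ layers store one bit each, initially zero. A layer toggles exactly when all lower bits are zero after their own update. Together they hold $t\bmod 2b$.

**One register layer.** Suppose that at token $t$ the previous contents of the lower register layers are available. A circuit then computes the update $U_t$ of the next register layer. We use two DeltaNet layers to recover its contents.

The first has $2b$ slots of scalar heads and writes a description of $U_t$ into slot $t\bmod2b$. It holds the last $2b$ updates, with $U_t$ taken to be the identity for $t\le0$.

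The second has one head, which stores each register bit twice and starts with the initial contents. Divide time into blocks of $b$ tokens. A composition of updates is an update, since each new coordinate is a constant or a copy of an old one, and no old coordinate is used twice. The composite update of a block can therefore be written, in polynomial time, as at most $S$ swaps followed by at most $2S$ writes. During each block, the head performs this list for the preceding block, one move per token. A circuit finds the current move from the clock and the slots.

The decoder takes the state of the head and applies the moves still pending. It then applies the updates of the current block so far. This yields the contents of the register layer both before and after token $t$.

Repeating this for all $\ell$ layers and appending the output circuit proves Proposition 2. ∎

## C Zero Products of Boolean Matrices – Proofs

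### C.1 Chains and Faithful Subgraphs

Paths are directed and may be *trivial*, that is, consist of one vertex. We identify a subgraph with its set of edges.

A *chain of width $r$* is a finite acyclic graph $G$ on a vertex set $W$, together with $r$-element sets $K_0,\dots,K_J$, called *cuts*, whose union is $W$. The cuts containing any given vertex must be consecutive. Let $L_j$ be the set of vertices that occur only before $K_j$, and $R_j$ the set of those that occur only after it. We also require that no edge goes from $L_j$ to $R_j$, and that no edge starts in $K_J$.

Consequently, if a path starts outside $R_j$, its first vertex outside $L_j$, when there is one, lies in $K_j$.

The chain is *open* if some path leads from $K_0$ to $K_J$. It has *lag $d$* if a path from $K_j$ to $K_i$ exists only when $j\le i+d$. Step $j$ removes $\mathrm{Out}_j=K_{j-1}\setminus K_j$ and adds $\mathrm{In}_j=K_j\setminus K_{j-1}$.

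A *pair* $(Z,N)$ consists of sets $Z\subseteq N\subseteq W$. It is *closed* under a set of edges if each of those edges that starts in $Z$ ends in $N$. Its *excess* from $p$ to $q\ge p$ is

$$\mathrm{ex}(p,q)=\sum_{p<j\le q}\big(|N\cap \mathrm{In}_j|-|Z\cap \mathrm{Out}_j|\big)=|N\cap(R_p\setminus R_q)|-|Z\cap(L_q\setminus L_p)|.\tag{3}$$

**Definition 1.** A subgraph $g\subseteq G$ is *$s$-faithful* if every pair closed under $g$ but not under $G$ has $\mathrm{ex}(p,q)\ge s$ for some $p<q$. An *approximation* of the chain is a sequence $g^1\subseteq g^2\subseteq\dots\subseteq G$ such that:

1. each $g^s$ is $s$-faithful;
2. for every $j$, $g^1$ contains a matching from $\mathrm{Out}_j$ to $\mathrm{In}_j$ that misses at most one vertex on each side.

### C.2 Narrowing a Chain

In C.2–C.4, fix a chain of width $1\le r\le n$ and lag $d\le n-1$, together with an approximation.

Use a fixed polynomial-time algorithm to choose a maximum matching $\mu_j\subseteq g^1$ from $\mathrm{Out}_j$ to $\mathrm{In}_j$. Let $g^0$ be the set of all these *matching edges*. Step $j$ is *deficient* if $\mu_j$ is not perfect.

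At a deficient step, let $D_j\subseteq\mathrm{Out}_j$ consist of the unmatched vertex and the vertices reachable from it by alternating paths in $g^1$ between $\mathrm{Out}_j$ and $\mathrm{In}_j$. Let $D_j^+$ be the set of $g^1$-successors of $D_j$ in $\mathrm{In}_j$. There is no augmenting path, so $D_j^+$ consists exactly of the partners of the matched vertices of $D_j$. Thus $|D_j^+|=|D_j|-1$. Define

$$K_{j-1/2}=(K_{j-1}\setminus D_j)\cup D_j^+,\qquad L_{j-1/2}=L_{j-1}\cup D_j,\qquad R_{j-1/2}=R_j\cup(\mathrm{In}_j\setminus D_j^+).$$

These sets partition $W$, and $|K_{j-1/2}|=r-1$. Although this cut was found from $g^1$ alone, it is valid for $G$.

**Lemma 1.** *No edge of $G$ goes from $L_{j-1/2}$ to $R_{j-1/2}$.*

*Proof.* The pair $(L_{j-1/2},\,W\setminus R_{j-1/2})$ is closed under $g^1$. Step $j$ contributes $-1$ to its excess, and every other step contributes $0$. Since $g^1$ is $1$-faithful, the pair is closed under $G$. ∎

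Insert the new cuts into the sequence, and call their half-integer indices *marks*. From now on an *index* is an integer in $[0,J]$ or a mark, and $l^-$ denotes the index preceding $l$. The cuts containing a vertex are still consecutive. Formula (3) extends to the refined steps and has the same value as before when $p,q$ are integers. Since $K_{j-1/2}\subseteq K_{j-1}\cup K_j$, the refined sequence has lag $d+1\le n$.

Call a refined step *closing* if it ends at a mark. In a closing step, all added vertices and all but one of the removed vertices are matched within the step. In any other refined step, all removed vertices are matched within the step. Hence:

> **(M)** If a pair is closed under the matching edges of a refined step, that step contributes at least $-1$ to its excess if it is closing, and at least $0$ otherwise.

Suppose there is at least one mark. Let $W'$ be the union of the cuts at marks, and write "first" and "last" for the extreme marks. A *link* is a path of $G$ that starts in $W'$, has no internal vertex in $W'$, has its non-initial vertices in $R_{\rm first}$, and has its non-final vertices in $L_{\rm last}$. The *narrowed chain* $G'$ has vertex set $W'$ and the cuts at the marks, renumbered consecutively. It has an edge $u\to v$ whenever a nontrivial link leads from $u$ to $v\in W'$.

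**Lemma 2.** *If there is no deficient step, $G$ is open. Otherwise $G'$ is a chain of width $r-1$ and lag $d+1$, and it is open if and only if $G$ is.*

*Proof.* Without deficient steps, matching edges lead from $K_0$ to $K_J$.

Otherwise, a path from $L_m$ to $R_m$, for a mark $m$, has an internal vertex in $K_m$ and is not a link. No nontrivial link starts in $K_{\rm last}$. Acyclicity and consecutiveness are inherited, so $G'$ is a chain. Distinct marks differ by at least one, so its lag is $d+1$.

Given a path from $K_0$ to $K_J$, stop it at its first vertex outside $L_{\rm last}$, which lies in $K_{\rm last}$. Then start it at its last vertex outside $R_{\rm first}$, which lies in $K_{\rm first}$. What remains splits into links, so $G'$ is open. Conversely, matching edges lead from $K_0$ to every vertex of $K_{\rm first}$, and from every vertex of $K_{\rm last}$ to $K_J$. ∎

We need a description of links. Consider a nontrivial link from $u$ to $v\in W'$, and let $m<m'$ be the consecutive marks with $u\in K_m\setminus K_{m'}$. The link has no internal vertex in $K_{m'}$, so all its non-final vertices lie in $L_{m'}$. It is of one of two types.

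- *Forward:* $v\in R_m$. Then $v\in K_{m'}\setminus K_m$. All non-initial vertices lie in $R_m$, since a vertex of $L_m$ can reach $v$ only through $K_m$.
- *Returning:* $v\notin R_m$. Each vertex of the link is reachable from $K_m$ and reaches a cut of index at most $m$. By the lag bound, it occurs only in cuts with index in $[m-n,m+n]$.

### C.3 Narrowing Loses One Unit of Faithfulness

Put $\lambda=n(2n+3)$. A path is *$s$-easy* if it is a concatenation

$$\tau_0\,\sigma_1\,\tau_1\cdots\sigma_s\,\tau_s,$$

where each $\tau_i$ consists of matching edges and each $\sigma_i$ consists of at most $\lambda$ edges of $g^i$. Any piece may be trivial.

**Lemma 3.** *Let $h\ge2$, and let $g'\subseteq G'$ contain every edge given by an $h$-easy link. Then $g'$ is $(h-1)$-faithful. At each step of $G'$, it contains a matching that misses at most one vertex on each side.*

*Proof.* For consecutive marks $m<m'$, follow matching edges from each vertex of $K_m\setminus K_{m'}$ until $K_{m'}$ is reached. These paths are disjoint $0$-easy links. Only a path arriving at the unmatched vertex of the closing step can fail to reach $K_{m'}$. This gives the matching.

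For faithfulness, let $(Z',N')$ be a pair in $W'$ closed under $g'$. Let $\pi$ be a link from $u\in Z'$ to $v\in W'\setminus N'$. Write $e(p,q)$ for the excess of $(Z',N')$ in the refined sequence. By (3), this is its excess in $G'$ when $p$ and $q$ are marks. We must find marks with $e(p,q)\ge h-1$.

For $0\le s\le h$, let $X_s$ be the set of endpoints outside $W'$ of $s$-easy links starting in $Z'$. Put $Z_s=Z'\cup X_s$ and $N_s=N'\cup X_s$, and let $\mathrm{ex}_s$ be the excess of this pair. These sets increase with $s$, and every $s$-easy link from $Z'$ ends in $N_s$. Appending a matching edge keeps a path $s$-easy. Hence (M) applies to $(Z_s,N_s)$ at all steps between the first and last marks.

Let $p$ be a mark and $q\ge p$. A vertex outside $W'$ is not in $K_p$. If it lies in $R_p\cap L_q$, it belongs to both ranges on the right of (3). If it lies in $K_q$, it belongs only to the first range. Otherwise it belongs to neither. Therefore

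$$\mathrm{ex}_s(p,q)=e(p,q)+|X_s\cap K_q|.\tag{4}$$

**Claim.** *Let $1\le s\le h$, and let $a,l$ be indices with ${\rm first}\le a<l\le{\rm last}$ and $l-a\le2n+2$. Put $U=(R_a\cap L_l)\setminus W'$. Suppose a path $\rho$ of $G$ starts in $Z_{s-1}\cap(L_l\setminus L_a)$, has its internal vertices in $U$, and ends in $R_a\setminus N_s$. Then $\mathrm{ex}_s(p^*,q)\ge s$ for some indices $a\le p<q\le l$, where $p^*$ is the last mark not after $p$.*

*Proof of the claim.* Let $T$ be the set of endpoints of $g^s$-paths that start in $Z_{s-1}\cap(L_l\setminus L_a)$ and have their non-initial vertices in $U$. Let $T^+$ consist of $T$ and its $g^s$-successors in $R_a$. We have $T\subseteq L_l\setminus L_a$, and this set has at most $\lambda$ vertices. So each vertex of $T^+$ is reached by appending at most $\lambda$ edges of $g^s$ to an $(s-1)$-easy link from $Z'$. The result is an $s$-easy link, and hence $T^+\subseteq N_s$.

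The pair

$$(Z,N)=(L_a\cup T,\ \ L_a\cup K_a\cup T^+)$$

is closed under $g^s$. It is not closed under $G$. Otherwise, by induction along $\rho$, all non-final vertices of $\rho$ would lie in $T$, and its endpoint would lie in $T^+\subseteq N_s$.

By $s$-faithfulness, $(Z,N)$ has excess at least $s$ between two integers $p<q$. Steps after $l$ contribute $0$. If $p<a$, the steps from $p$ to any later index $i\le a$ contribute $|K_i|-|K_p|\le0$ in total. We may therefore shrink the interval to indices $a\le p<q\le l$ and keep the excess at least $s$.

Now consider $(\hat Z,\hat N)=(Z_{s-1}\cup T,\ N_{s-1}\cup T^+)$. We have $N\cap R_p\subseteq\hat N$ and $\hat Z\cap(L_q\setminus L_p)\subseteq Z$, so its excess from $p$ to $q$ is also at least $s$. It is closed under the matching edges between the first and last marks, since such an edge from $T$ ends in $R_a$. There is no closing step from $p^*$ to $p$. By (M), its excess from $p^*$ to $q$ is at least $s$.

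On $W'$, this pair coincides with $(Z',N')$. Outside $W'$, the set $\hat N\setminus\hat Z$ avoids $L_l$, because a $g^s$-successor of $T$ in $U$ belongs to $T$. The count that gave (4) therefore shows that its excess from $p^*$ to $q$ equals $e(p^*,q)+|(\hat N\setminus W')\cap K_q|$. Since $\hat N\setminus W'\subseteq X_s$, this is at most $\mathrm{ex}_s(p^*,q)$. The claim follows.

It now suffices to find a mark $p$ and an index $q$ with $p<q\le{\rm last}$ and $\mathrm{ex}_h(p,q)\ge h$. Indeed, moving $q$ to the first mark $q^*\ge q$ crosses at most one closing step. Then (M) and (4) give $e(p,q^*)=\mathrm{ex}_h(p,q^*)\ge h-1$.

Let $m<m'$ be the consecutive marks with $u\in K_m\setminus K_{m'}$.

*Case 1: $\pi$ is returning.* Apply the claim to $\rho=\pi$ with $s=h$, $a=\max({\rm first},\,m-n-\frac12)$ and $l=\min(m',\,m+n+\frac12)$.

*Case 2: $\pi$ is forward.* For $m\le l\le m'$, let $y_l\in K_l$ be the first vertex of $\pi$ outside $L_l$. Thus $y_m=u$ and $y_{m'}=v$. Let $l_s>m$ be the least index with $y_{l_s}\notin N_s$. We prove by induction on $s\le h$ that

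$$\mathrm{ex}_s(m,q)\ge s\quad\text{for some index } q\in[m,l_s].$$

For $s=0$, take $q=m$. For $s\ge1$, put $l=l_s$ and $y=y_{l^-}$. Then $y\in N_s$, so $y\ne y_l$. Hence $y$ lies in $L_l$ and is either $u$ or an internal vertex of $\pi$. In both cases $y\in Z_s$.

If $y\in Z_{s-1}$, apply the claim to the part of $\pi$ from $y$ to $y_l$, with $a=\max(m,\lfloor l\rfloor-n-2)$. Its non-initial vertices lie in $R_a$, because $\pi$ is forward and the lag is at most $n$. Here $p^*=m$, as required.

Otherwise $y\in X_s\setminus X_{s-1}$, so $l_{s-1}\le l^-$. There is no closing step from $m$ to $l^-$. The induction hypothesis and (M) give $\mathrm{ex}_{s-1}(m,l^-)\ge s-1$. Since $y\in K_{l^-}$, formula (4) gives $\mathrm{ex}_s(m,l^-)\ge s$.

Taking $s=h$ completes the proof. ∎

### C.4 A Recurrence for the Narrowed Edges

Put $\Lambda=n(\lambda+1)$. For an index $l$ after the first mark, let $m$ be the last mark strictly before $l$. A path is *$l$-proper* if its non-initial vertices lie in $R_m$ and its non-final vertices lie in $L_l$.

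Let $j$ be an integer after the first mark, $m$ the last mark before it, $u\in K_m$ and $s\ge0$. We define subsets $F_j^s(u)$ and $Y^s_j(u)$ of $K_j$, with the convention $Y^{-1}_j(u)=\emptyset$. The set $F^s_j(u)$ consists of the endpoints in $K_j$ of the $j$-proper $g^s$-paths that start

- at $u$, if $j-\Lambda<m$;
- in $Y^{s-1}_{j-\Lambda}(u)$, if $j-\Lambda>m$.

At a step that is not deficient, extend $\mu_j$ by the identity to a bijection $K_{j-1}\to K_j$. Set

$$Y^s_j(u)=\begin{cases}F^s_j(u)&\text{if step $j$ is deficient},\\ \mu_j\big(Y^s_{j-1}(u)\big)\cup F^s_j(u)&\text{otherwise.}\end{cases}\tag{5}$$

By induction, these sets increase with $s$.

**Lemma 4.** *Every vertex of $Y^s_j(u)$ is the endpoint of a $j$-proper path from $u$. Conversely, if an $s$-easy $j$-proper path from $u$ ends in $K_j$, its endpoint is in $Y^s_j(u)$.*

*Proof.* The first statement follows by induction on $j$, by concatenating paths. We prove the second by induction on $j$, for all $s$ at once. An $s$-easy path is a $g^s$-path, which settles the case $j-\Lambda<m$.

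Otherwise step $j$ is not deficient. For $m<i\le j$, let $y_i\in K_i$ be the first vertex of the path outside $L_i$. The prefix ending at $y_i$ is $i$-proper and $s$-easy. If the part from $y_{j-1}$ to $y_j$ has only matching edges, it has at most one edge and $y_j=\mu_j(y_{j-1})$. The induction hypothesis then applies.

If not, that part contains an edge of some piece $\sigma_{s'}$ with $1\le s'\le s$. By the lag bound, a vertex belongs to at most $n$ integer cuts. So the $\Lambda$ vertices $y_{j-\Lambda},\dots,y_{j-1}$ include at least $\lambda+1$ distinct ones, and $\sigma_{s'}$ begins after $y_{j-\Lambda}$. The prefix ending at $y_{j-\Lambda}$ is therefore $(s-1)$-easy. By induction $y_{j-\Lambda}\in Y^{s-1}_{j-\Lambda}(u)$, and hence $y_j\in F^s_j(u)$. ∎

Now let $m<m'$ be consecutive marks, with $m'=b-\frac12$, and let $u\in K_m\setminus K_{m'}$. For $s\ge2$, put $u\to v$ into $g'^{\,s-1}$ in either of two cases:

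- **(a)** $v\in K_{m'}\setminus K_m$ is the endpoint of an $m'$-proper $g^s$-path starting in $Y^s_{b-1}(u)$;
- **(b)** $v$ is the endpoint of a returning link from $u$ made of edges of $g^s$.

In case (a), Lemma 4 gives a path from $u$ to $v$ whose internal vertices lie in $R_m\cap L_{m'}$, and this path is a link. So $g'^{\,s-1}\subseteq G'$.

Every $s$-easy returning link is covered by (b). Every $s$-easy forward link is covered by (a): split it at its first vertex outside $L_{b-1}$ and apply Lemma 4. By Lemma 3, the sequence $g'^{\,1}\subseteq g'^{\,2}\subseteq\cdots$ is an approximation of $G'$.

### C.5 Proof of Proposition 3

**The chains.** Given $M_1,\dots,M_t$, let $G_0$ have cuts $K_j=\{j\}\times\{1,\dots,n\}$, and an edge $(j-1,p)\to(j,q)$ whenever $M_j(p,q)=1$. It has width $n$ and lag $0$. It is open exactly when the product is nonzero. Since the matrices are almost matched, taking $g^s=G_0$ for all $s$ gives an approximation.

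Whenever $G_d$ has a deficient step, let $G_{d+1}$ be its narrowed chain, with the approximation from C.4. Then $G_d$ has width $n-d$ and lag $d$. A chain of width zero is not open. By Lemma 2,

$$M_1\cdots M_t=0\iff G_{n-1}\text{ exists and has a deficient step.}\tag{6}$$

Locating the deficient steps requires only $g^1$, and $g'^{\,s}$ requires only $g^1,\dots,g^{s+1}$. So for $G_d$ we need only $s\le n-d$.

**Records.** The cascade announces the cuts of every chain online, each with an ordering of its vertices. Cut $j$ of $G_0$ is announced at time $j$, where time $0$ is a dummy step absorbed into the initial contents. The cut $K_{j-1/2}$ is announced for $G_{d+1}$ at the same time as $K_j$ is announced for $G_d$. Thus each chain gains at most one cut at a time.

The *$s$-record* of $K_j$ states whether $j=0$, identifies the vertices shared with $K_{j-1}$, and lists the edges of $g^s$ starting in $\mathrm{Out}_j$. Such an edge ends in a cut $K_i$ with $j-n\le i\le j$. Its endpoint can therefore be named by the offset $j-i$ and a position in $K_i$. A record has polynomially many bits.

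A *window* holds the last $3\Lambda$ values of a quantity attached to the cuts of one chain, with a flag for unused slots. It takes one register layer, which shifts its slots cyclically and overwrites the oldest when a cut is announced. All registers belonging to a chain stay unchanged between its announcements.

**Computing the next records.** Fix $d$.

1. A window of $1$-records determines the recent matchings, marks and inserted cuts. One more bit stores whether a deficient step has occurred, and a window of this bit identifies the first mark.

2. The paths defining $F^s_j(u)$ meet only cuts of index at least $j-\Lambda-n$, and all their edges have been recorded by step $j$. If $m<j-2\Lambda$, all their vertices lie in $R_m$. Otherwise the mark $m$ is visible in the window. So $F^s_j(u)$ is found by graph search from item 1 and, for $s\ge1$, windows of the $s$-records and of $Y^{s-1}$.

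3. Store $Y^s$ as a bit array indexed by positions in $K_m$ and $K_j$. At a deficient step, (5) overwrites the array. At any other step, it permutes the second index by $\mu_j$ and writes ones at the positions in $F^s_j$. This is a register update that does not depend on $Y^s$.

4. At a deficient step $b$, rule (a) is a graph search using the previous contents of $Y^s$ and the current windows. These windows also identify $K_m\cap K_{m'}$. Rule (b) concerns only vertices occurring within distance $n$ of $m$, and only edges starting in $L_{m'}$. It can therefore be evaluated from the windows as they stood at step $\min(b,m+n+\frac12)$. To retain them, one more layer copies the windows at every step up to $m+n+\frac12$, and then holds the copy until the next mark.

Items 1–4 use circuits of polynomial size and only records already announced. Hence at every time $t$ the cascade has announced exactly the records of the chains built from $M_1,\dots,M_t$. By (6), the bit in item 1 for $d=n-1$ is the required output.

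**Depth and size.** Say that a quantity has depth at most $\delta$ if a circuit computes it from the input and the first $\delta$ register layers. There is an absolute constant $c$ such that each of the following has depth at most $c$ more than its ingredients:

- $Y^0$, computed from the $1$-records;
- $Y^s$ for $s\ge1$, computed from $Y^{s-1}$, the $1$-records and the $s$-records;
- the $s$-records of $G_{d+1}$, computed from $Y^{s+1}$, the $1$-records and the $(s+1)$-records of $G_d$.

We claim that the $s$-records of $G_d$ have depth at most $c(4d+s)$. This holds for $d=0$. If it holds for $d$, induction on $s$ shows that $Y^s$ has depth at most $c(4d+s+2)$. The $s$-records of $G_{d+1}$ then have depth at most $c(4d+s+4)$, as claimed.

Registers at the same depth can be merged into one layer, so the cascade has depth $O(n)$. There are $O(n^2)$ pairs $(d,s)$, and each uses polynomially many bits and gates. ∎

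## D Nondeterministic Automata – Proof of Theorem 1

We use Boolean matrices of order $2n$. Let $E_i$ be the identity with its $i$-th diagonal entry set to zero. Replace each letter $w$ by the $n+2$ matrices

$$\begin{pmatrix}I&M_w\\0&I\end{pmatrix},\quad E_1,\ \dots,\ E_n,\quad\begin{pmatrix}0&I\\I&0\end{pmatrix}.$$

All are almost matched, and their product sends the row vector $(x,0)$ to $(xM_w,0)$.

Before the word, place the matrices $E_i$ for all $i\in\{1,\dots,2n\}\setminus Q_0$. They send the all-ones vector to $(\mathbf 1_{Q_0},0)$. For a state $q$, append the matrices $E_i$ for all $i\ne q$. The whole product is nonzero exactly when $q$ is active after the word.

Take the cascade of Proposition 3 for order $2n$, and modify it in three ways.

1. Use its contents after the prefix as the initial contents.
2. Merge the $n+2$ steps of each letter into one. From $M_w$ and the previous contents of the layers below $i$, a circuit computes their intermediate contents and the $n+2$ updates of layer $i$. The composition of these updates is again an update.
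3. Let the output circuit simulate, separately for each $q$, the $2n-1$ steps of the corresponding suffix, and report whether the product is nonzero. This does not alter the stored contents.

The resulting cascade has depth $O(n)$ and polynomial size, and it outputs the active states. Its circuits depend only on $n$, and its initial contents only on $n$ and $Q_0$. Proposition 2 turns it into a DeltaNet $[-1,1]$ with $O(n)$ layers and polynomial size. All values lie in $\mathbb D$, and the moves of Appendix B use only $\beta\in\{0,1,2\}$. ∎
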